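# The Exact Wall-Clock Rate of Decentralized and Federated Optimization: A Lossless Separation Principle for Multi-Rate Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed optimization algorithm is a feedback system whose computation and communication loops run concurrently, each at its own speed. We determine exactly how fast such a system can converge on smooth strongly convex problems. For any number of local loops and gossip loops, with arbitrary latencies, the optimal exponent in wall-clock time is the root of one explicit scalar equation. It is attained by designing the loops separately and joining them through a projected-gradient equation. A matching lower bound shows that no linear-span algorithm with the same oracles is faster. Consider one gradient loop of latency $\tau_\ell$ and one gossip loop of latency $\tau_g$, with condition numbers $\kappa$ and $\chi$. As $\kappa\to\infty$, the optimal time to reduce the error by a factor $e$ is asymptotic to $\sqrt{\kappa(\tau_\ell^2+\chi\tau_g^2/3)}$ if $\sqrt\chi\,\tau_g\le3\tau_\ell$, and to $\sqrt\kappa(\tau_\ell+\sqrt\chi\,\tau_g)/2$ otherwise.

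## 1 Introduction

The operations of a distributed system rarely take equal time. One term of a loss may be much more expensive to differentiate than another, and links inside a cluster are faster than links between clusters. We consider $N$ agents that solve

$$
\min_{\mathbf x\in\mathbb R^{Nd}}\ \frac1N\sum_{i=1}^N\sum_{j=1}^n f_{ij}(x_i)\qquad\text{s.t.}\quad x_1=\dots=x_N. \tag{1}
$$

Each of the $n$ components is accessed through its own computation loop, and the agents exchange vectors through $m$ communication loops. The usual setting is $n=m=1$.

Zhang, Hong and Elia [1] showed that many decentralized and federated algorithms consist of a global consensus feedback loop (GCFL) and a local computation feedback loop (LCFL), sampled at different rates. They gave sufficient conditions on the sampling intervals for convergence. Work on the best achievable speed falls into three groups.

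a) *Complexity up to constants.* For $n=m=1$, Scaman et al. [2] proved that the optimal time is $\Theta(\sqrt\kappa(\tau_\ell+\sqrt\chi\,\tau_g)\log(1/\epsilon))$. Kovalev et al. [3] attained this order with primal gradients, and Salim et al. [4] treated general affine constraints. Gradient sliding [5] lets two components be queried at different rates. Zhang and Jaillet [6] allow many update rates in nonsmooth problems, with bounds that involve weighted moments of the update periods.

b) *Exact rates.* For one agent and one oracle, the optimal contraction factor is $1-1/\sqrt\kappa$ [7, 8, 9], and it survives the addition of a proximal term [10]. Over networks, Tian, Chai and Xu [11] found the exact rates of two gradient tracking methods. Wang and Wang [12] computed the exact effect of local updates on one of them. These network results concern fixed algorithms.

c) *Controller synthesis.* Following [13], robust control has been used to synthesize distributed methods [14, 15, 16] and methods with delayed oracles [18, 19]; see also [20]. Van Scoy and Lessard [17] proved that linear distributed algorithms factor into an optimizer and a consensus estimator.

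To our knowledge, these works leave two questions open. What is the best rate that a multi-rate system with given latencies can have? And is anything lost by designing its loops one at a time, as [1] proposes?

### 1.1 Contribution of This Work

We answer both questions for smooth strongly convex problems.

**1) The exact rate.** The optimal error at time $T$ is $e^{-\omega^\star T}$, up to a factor $O(T)$, where $\omega^\star$ solves the scalar equation (11). Each local loop contributes one additive term to this equation. The whole network enters through one number.

**2) A lossless separation principle.** We construct a controller for each loop and connect the controllers by a small-gain argument. The lower bound shows that this argument has no slack, even against jointly designed, time-varying algorithms with unlimited memory.

**3) Consequences for multi-rate systems.** In the ill-conditioned limit, the latencies of different components and of different network tiers add in quadrature. The rate changes form when the effective network latency is three times the local latency. Beyond that point, one gradient is exactly as useful as an exact local solve of the same latency.

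Several ingredients come from earlier work. We handle delays with wave variables, which come from teleoperation [21] and were used for distributed optimization in [22]. The local controller uses the off-by-one inequality behind triple momentum [7, 13]. The global controller contains a heavy-ball recursion and Chebyshev gossip [2]. The hard instances are chains in the style of [23], and the nonquadratic one adapts the construction of Drori and Taylor [9].

**Notations, Assumptions.** Stacked vectors carry the inner product $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_i\langle x_i,y_i\rangle$. Thus $f^j(\mathbf x):=\frac1N\sum_if_{ij}(x_i)$ has gradient $\nabla f^j(\mathbf x)=[\nabla f_{ij}(x_i)]_i$. We write $R=\mathbb 1\mathbb 1^T/N$ and omit Kronecker products.

**A1 (Network).** For $a=1,\dots,m$, the matrix $W_a$ is symmetric and doubly stochastic, and the eigenvalues of $\Lambda_a:=I-W_a$ lie in $\{0\}\cup[1/\chi_a,1]$. The orthogonal projections $R_a$ onto $\ker\Lambda_a$ satisfy $R_m\cdots R_1=R$.

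For $m=1$, this describes a connected graph whose Laplacian has condition number at most $\chi$. The federated case is $\chi=1$. For $m>1$, it includes product networks, such as gossip inside clusters together with gossip between corresponding agents of different clusters.

**A2 (Functions).** Each $f_{ij}-\frac{\mu_j}2\|\cdot\|^2$ is convex with an $M_j$-Lipschitz gradient, where $M_j=L_j-\mu_j>0$. Moreover $\mu:=\sum_j\mu_j>0$.

Individual components may be nonconvex. For $n=1$ we write $\kappa=L_1/\mu$.

**A3 (Latencies).** Time is counted in ticks. A call made to a loop at tick $k$ returns at tick $k+\tau$, where the positive integer $\tau$ is the latency of the loop. As in the timing model of [2], calls may overlap.

- Global loop $a$ has latency $\tau_{g,a}$ and applies a polynomial of degree at most $K_a\ge1$ in $W_a$. Ordinary gossip has $K_a=1$, and we take $K_a=1$ whenever $\chi_a=1$.
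- Local loop $j$ has latency $\tau_{\ell,j}$. A *gradient loop* evaluates $\nabla f^j$. A *solver loop* may take unlimited successive gradient steps on $f^j$ within one call, so it can compute proximal points.

Let $\mathbf x^\star$ solve (1), and set

$$
\mathbf g^{j\star}=\nabla f^j(\mathbf x^\star),\qquad \Delta=\|\mathbf x^\star\|+\frac1\mu\sum_j\|\mathbf g^{j\star}\|.
$$

Given an exponent $\omega>0$, define for a sequence $\mathbf y$ and for a loop of latency $\tau$

$$
\|\mathbf y\|_{\omega,T}^2=\sum_{k=0}^Te^{2\omega k}\|\mathbf y_k\|^2,\qquad r=e^{-\omega\tau},\qquad s=\frac{1-r}{1+r}=\tanh\frac{\omega\tau}2 .
$$

Constants $C$ may depend on the parameters in A1–A3, and depend locally boundedly on the design parameters. They never depend on $N$, $d$, $T$ or the instance.

## 2 Multi-Loop Feedback System

### 2.1 System Description

For every $c>0$, the solution satisfies $\mathbf x^\star=R(\mathbf x^\star-\frac1c\sum_j\mathbf g^{j\star})$. Neither $R$ nor $\nabla f^j$ can be applied instantly, so we replace each by a causal controller that predicts its value:

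$$
\mathbf g^j=G_{\ell,j}(\mathbf x),\qquad \mathbf w_k=\mathbf x_k-\frac1c\sum_j\mathbf g^j_k,\qquad \mathbf x=G_g(\mathbf w). \tag{2}
$$

The controllers map sequences to sequences. At tick $k$, each output is a fixed scalar multiple of the current input, plus terms that are already available. We call that scalar the *feedthrough*.

### 2.2 Global Consensus Feedback Loop

**P1 (Averaging with gain $\gamma$).** The feedthrough of $G_g$ has modulus at most $\gamma$. For every input $\mathbf w$, every constant $\mathbf w^\star$ and every $T$,

$$
\|G_g(\mathbf w)-R\mathbf w^\star\|_{\omega,T}\le\gamma\|\mathbf w-\mathbf w^\star\|_{\omega,T}+C\|\mathbf w^\star\|.
$$

We build one filter per global loop, dropping the index $a$. If $K=1$, put $\hat\Lambda=\Lambda$ and $\hat\chi=\chi$. Otherwise, let $\mathsf T_K$ be the Chebyshev polynomial and put

$$
\hat\Lambda=\frac{\mathsf T_K\!\big(\frac{\chi+1}{\chi-1}\big)I-\mathsf T_K\!\big(\frac{(\chi+1)I-2\chi\Lambda}{\chi-1}\big)}{\mathsf T_K\!\big(\frac{\chi+1}{\chi-1}\big)+1},\qquad \hat\chi=\coth^2\!\big(K\operatorname{artanh}\chi^{-1/2}\big).
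$$

Since $|\mathsf T_K|\le1$ on $[-1,1]$, the matrix $\hat\Lambda$ has the same kernel as $\Lambda$, and its other eigenvalues lie in $[1/\hat\chi,1]$. Define

$$
\theta_a=\sqrt{\hat\chi_a}\,\tanh\frac{\omega\tau_{g,a}}2,\qquad \gamma(\omega)=\cosh\delta(\omega):=\prod_{a=1}^m\frac{1+\theta_a^2}{1-\theta_a^2}, \tag{3}
$$

with $\delta>0$, on the interval $0<\omega<\bar\omega\le\infty$ where all $\theta_a<1$.

Let $q=\theta_a^{-2}$. The filter has states $\mathbf z_k$ and $\mathbf v_k$, with $\mathbf z_k=0$ for $k<0$ and $\mathbf v_k=0$ for $k<\tau$. Write

$$
\mathbf P_k=\frac{(q\mathbf z_k-\mathbf v_k)+r(q\mathbf z_{k-\tau}-\mathbf v_{k-\tau})}{1+r},\qquad
\mathbf U_k=\frac{(\mathbf v_k-\mathbf z_k)-r(\mathbf v_{k-\tau}-\mathbf z_{k-\tau})}{1-r}. \tag{4}
$$

Given the input $\mathbf w_k$, the first equation below determines $\mathbf z_k$. The second gives the output $\mathbf w'_k$, and the third uses one call to the network:

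$$
\begin{gathered}
\mathbf P_k-\mathbf U_k=(q+1)\mathbf w_k,\qquad \mathbf P_k+\mathbf U_k=(q-1)\mathbf w_k',\\
\mathbf v_{k+\tau}=\mathbf v_k+r^2(\mathbf v_k-\mathbf v_{k-\tau})-(1+r)^2\hat\Lambda\mathbf z_k .
\end{gathered} \tag{5}
$$

The controller $G_g$ is the cascade of these filters for $a=1,\dots,m$.

**Lemma 1.** For $0<\omega<\bar\omega$, the controller $G_g$ satisfies P1 with the gain in (3).

All lemmas are proved in the appendices.

### 2.3 Local Computation Feedback Loop

**P2 (Prediction with center $c_j$ and radius $h_j$).** The feedthrough of $G_{\ell,j}$ lies in $[c_j-h_j,c_j+h_j]$. For every input $\mathbf x$ and every $T$,

$$
\|G_{\ell,j}(\mathbf x)-\mathbf g^{j\star}-c_j(\mathbf x-\mathbf x^\star)\|_{\omega,T}\le h_j\|\mathbf x-\mathbf x^\star\|_{\omega,T}+C\Delta .
$$

Our controller has one parameter $Z$. Call $Z$ *admissible* if $1\le Z<1/s$ and, for a gradient loop, also $Z\le1/(1-r^2)$. For a query point $\mathbf y_k$, write

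$$
\mathbf p_k=L_j\mathbf y_k-\nabla f^j(\mathbf y_k),\qquad \mathbf u_k=\nabla f^j(\mathbf y_k)-\mu_j\mathbf y_k .
$$

Given the input $\mathbf x_k$, the controller outputs $\mathbf g_k$ and forms $\mathbf A_k$ by

$$
\mathbf g_k=\frac{(L_j+Z\mu_j)\mathbf x_k-\mathbf B_{k-\tau}}{1+Z},\qquad
\mathbf A_k=(L_j\mathbf x_k-\mathbf g_k)+Z(\mathbf g_k-\mu_j\mathbf x_k). \tag{6}
$$

It then makes one call:

$$
\text{gradient loop: }\ \mathbf y_k=\frac{\mathbf A_k+(Z-1)\mathbf p_{k-\tau}}{ZM_j};\qquad
\text{solver loop: solve }\ \mathbf p_k+Z\mathbf u_k=\mathbf A_k\ \text{ for }\mathbf y_k . \tag{7}
$$

The solver equation is a proximal step on the convex function $f^j-\frac{\mu_j}2\|\cdot\|^2$. When the call returns, the controller stores $\mathbf B_k=\mathbf A_k-2Z\mathbf u_k$.

For $k<0$ we take $\mathbf y_k=\mathbf B_k=0$. This requires computing $\nabla f^j(0)$ first, which shifts time by a constant.

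**Lemma 2.** For admissible $Z$, the controller satisfies P2 with $[c_j-h_j,c_j+h_j]=[\mu_j',L_j']$, where

$$
\mu_j'=\mu_j-\frac{M_js}{Z-s},\qquad L_j'=\mu_j+\frac{M_j}{1-sZ}. \tag{8}
$$

Latency therefore widens the curvature interval $[\mu_j,L_j]$, and $Z$ decides how the widening is divided between the two ends.

### 2.4 Convergence Properties

**Theorem 1.** Suppose P1 and P2 hold, and let $c=\sum_jc_j$ and $h=\sum_jh_j$. If $c>\gamma h$, then each agent can solve (2) locally at every tick, and

$$
\|\mathbf x_T-\mathbf x^\star\|\le\frac{C\Delta}{c-\gamma h}\,e^{-\omega T}.
$$

*Proof.* The feedthrough from $\mathbf x_k$ to $\mathbf w_k$ has modulus at most $h/c$. So (2) reads $\mathbf x_k=\beta\mathbf x_k+(\text{available terms})$ for a scalar $\beta$ with $|\beta|\le\gamma h/c<1$.

Put $\mathbf w^\star=\mathbf x^\star-\frac1c\sum_j\mathbf g^{j\star}$, so that $R\mathbf w^\star=\mathbf x^\star$. By P2 and P1,

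$$
c\|\mathbf w-\mathbf w^\star\|_{\omega,T}\le h\|\mathbf x-\mathbf x^\star\|_{\omega,T}+C\Delta,\qquad
\|\mathbf x-\mathbf x^\star\|_{\omega,T}\le\gamma\|\mathbf w-\mathbf w^\star\|_{\omega,T}+C\Delta .
$$

Hence $(c-\gamma h)\|\mathbf x-\mathbf x^\star\|_{\omega,T}\le C\Delta$. Keeping only the term $k=T$ gives the claim. ∎

### 2.5 Summary

The exponent $\omega$ is achievable whenever $\sum_j(c_j-\gamma h_j)>0$, and each summand can be maximized separately. The next section carries out this maximization and shows that the resulting condition is sharp.

## 3 The Optimal Rate

### 3.1 Modeling the Algorithms

**Definition 1.** Let $\mathcal M_0=\{0\}$. For $k\ge1$, let $\mathcal M_k\subset\mathbb R^{Nd}$ be spanned by $\mathcal M_{k-1}$ and the following contributions from each loop whose latency $\tau$ is at most $k$:

- for global loop $a$, the vectors $W_a^l\mathbf y$ with $l\le K_a$ and $\mathbf y\in\mathcal M_{k-\tau}$;
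- for a gradient loop $j$, the vectors $\nabla f^j(\mathbf y)$ with $\mathbf y\in\mathcal M_{k-\tau}$;
- for a solver loop $j$, the smallest subspace that contains $\mathcal M_{k-\tau}$ and is mapped into itself by $\nabla f^j$.

A *linear-span algorithm* outputs a point of $\mathcal M_T$ at time $T$.

This is a span model for stacked vectors, as in [4], with the timing of [2]. It allows any number of calls per tick and any rule for choosing coefficients. Its restrictions are that all agents use the same coefficients and that the network is accessed through the matrices $W_a$. These parallel the identical local controllers and the linear global controller of [1]. System (2) belongs to this class and makes one call per loop per tick.

### 3.2 The Cost of a Local Loop

Since $\frac{\gamma+1}2=\cosh^2\frac\delta2$ and $\frac{\gamma-1}2=\sinh^2\frac\delta2$, equation (8) gives

$$
c_j-\gamma h_j=\mu_j'\cosh^2\tfrac\delta2-L_j'\sinh^2\tfrac\delta2
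=\mu_j-M_j\left[\frac{s\cosh^2\frac\delta2}{Z-s}+\frac{\sinh^2\frac\delta2}{1-sZ}\right]. \tag{9}
$$

Let $\sigma=\omega\tau_{\ell,j}$, and let $\Psi_j(\sigma,\delta)$ be the minimum of the bracket over admissible $Z$. Call loop $j$ *saturated* if it is a gradient loop and $\tanh\frac{\sigma+\delta}2<1-e^{-2\sigma}$.

**Lemma 3.** The minimizer is $Z_j=1/(1-e^{-2\sigma})$ if loop $j$ is saturated, and $Z_j=\coth\frac{\sigma+\delta}2$ otherwise. The minimum is

$$
\Psi_j(\sigma,\delta)=
\begin{cases}
\dfrac{(e^\sigma-1)^2}{2e^\sigma-1}\cosh^2\dfrac\delta2+\dfrac{(e^\sigma+1)^2}{2e^\sigma+1}\sinh^2\dfrac\delta2&\text{if saturated},\\[3mm]
\sinh^2\dfrac{\sigma+\delta}2&\text{otherwise}.
\end{cases} \tag{10}
$$

The equation

$$
\boxed{\ \sum_{j=1}^n(L_j-\mu_j)\,\Psi_j\big(\omega\tau_{\ell,j},\,\delta(\omega)\big)=\mu\ } \tag{11}
$$

has a unique root $\omega^\star\in(0,\bar\omega)$. For $\omega<\omega^\star$, the choices $Z_j$ give

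$$
c-\gamma h\ge\tfrac12\big(\gamma(\omega^\star)-\gamma(\omega)\big)\sum_jM_j>0 .
$$

From now on, $\mu_j'$ and $L_j'$ are evaluated at $Z_j$.

### 3.3 Matching Upper and Lower Bounds

**Theorem 2 (Exact wall-clock rate).** Fix the parameters in A1–A3, and let $\omega^\star$ solve (11).

**1)** For every $0<\omega<\omega^\star$, the time-invariant system (2) satisfies $\|\mathbf x_T-\mathbf x^\star\|\le C_\omega e^{-\omega T}\Delta$ on all instances. For $T\ge2/\omega^\star$, the choice $\omega=\omega^\star-1/T$ gives

$$
\|\mathbf x_T-\mathbf x^\star\|\le C\,T\,e^{-\omega^\star T}\Delta .
$$

**2)** For every $T$, there is an instance with finite $N$ and $d$ and with $\Delta>0$ on which

$$
\operatorname{dist}(\mathbf x^\star,\mathcal M_T)\ge C^{-1}e^{-\omega^\star T}\Delta .
$$

To prove the lower bound, we index coordinates by the time at which they can first be discovered. We then make a single geometrically decaying solution hard for all loops at once.

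Let $E$ be a finite-dimensional Euclidean space and $\mathcal H=\ell^2(\mathbb Z;E)$. We call the entries of a sequence its *layers*, and use the following notation.

- $V_k$ is the space of sequences supported on layers $-k,\dots,k$.
- For $y\in E$, the sequence $[y]$ has layers $e^{-\omega k}y$ for $k\ge0$ and zero for $k<0$.
- $y\simeq y'$ means that two sequences differ in finitely many layers.

Fix $\omega\in(0,\bar\omega)$ and put $\theta=\tanh(\delta/2)$.

**Lemma 4 (Hard network).** There exist a space $E$, orthonormal vectors $e_1,e_2\in E$, commuting self-adjoint shift-invariant banded operators $H_1,\dots,H_m$ on $\mathcal H$, and $\xi\in\mathcal H$ such that:

1. The spectrum of $H_a$ lies in $\{0\}\cup[1/\chi_a,1]$, and $H_a^lV_k\subset V_{k+\tau_{g,a}}$ for $l\le K_a$.
2. $H_a\xi=0$ for all $a$, and $\xi-[\theta e_1+e_2]$ is supported on finitely many negative layers.
3. $[e_1+\theta e_2]\simeq\sum_aH_a\zeta_a$ for some $\zeta_a\in\mathcal H$.

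**Lemma 5 (Hard functions).** For each $j$ there is a function $\varphi_j$ on $\mathcal H$, with the curvature bounds $\mu_j,L_j$ of A2, such that

$$
\nabla\varphi_j(\xi)\simeq[L_j'\theta e_1+\mu_j'e_2],\qquad \nabla\varphi_j(V_k)\subset V_{k+\tau_{\ell,j}}\quad(k\ge0).
$$

For a solver loop, there is also a subspace between $V_k$ and $V_{k+\tau_{\ell,j}}$ that $\nabla\varphi_j$ maps into itself.

**Lemma 6 (Realization by agents).** Let $H_a$ be commuting symmetric matrices on $\mathbb R^d$ with spectra in $\{0\}\cup[1/\chi_a,1]$. Let $\varphi_j$ be functions on $\mathbb R^d$ with the curvature bounds of A2. Then there exist an instance satisfying A1–A2 and a linear isometry $\iota:\mathbb R^d\to\mathbb R^{Nd}$ such that

$$
\Lambda_a\iota=\iota H_a,\qquad \nabla f^j(\iota y)=\iota\nabla\varphi_j(y),\qquad \mathbf x^\star=\iota\xi_*,
$$

where $\xi_*$ minimizes $\sum_j\varphi_j$ on $\bigcap_a\ker H_a$.

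*Proof of Theorem 2.* The first claim of part 1 follows from Theorem 1 and Lemmas 1–3. On $[\omega^\star/2,\omega^\star]$, the constants are bounded and $\gamma'(\omega)$ is bounded away from zero. So $\omega=\omega^\star-1/T$ gives $c-\gamma h\ge1/(CT)$, which proves the second claim.

For part 2, take $\omega=\omega^\star$.

**Step 1: an exact solution.** Let $\mu'=\sum_j\mu_j'$ and $L'=\sum_jL_j'$. By (9), equation (11) says that $\mu'=\theta^2L'$. Lemma 5 therefore gives

$$
\sum_j\nabla\varphi_j(\xi)\simeq L'\theta\,[e_1+\theta e_2].
$$

By Lemma 4, after rescaling the $\zeta_a$, this sum equals $\sum_aH_a\zeta_a+b$ for some $b\in V_{k_0}$ and some $k_0\ge0$. Subtract $\langle b,\cdot\rangle$ from $\varphi_1$, and put $\varphi=\sum_j\varphi_j$. Then

$$
H_a\xi=0\quad\text{for all }a,\qquad \nabla\varphi(\xi)=\sum_aH_a\zeta_a. \tag{12}
$$

The support properties in Lemma 5 still hold for $k\ge k_0$. None of these objects depends on $T$.

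**Step 2: finite dimension.** For large $S$, let $\Pi_S$ be the projection onto $V_S$, and restrict the $\varphi_j$ to $V_S$. Let $H_a^S$ be the operator on $V_S$ obtained from $H_a$ by reading layer indices cyclically.

These block-circulant matrices commute. Their eigenvalues are those of the symbol of $H_a$ at roots of unity, so they lie in $\{0\}\cup[1/\chi_a,1]$. Also, $H_a^S\Pi_S\to H_a$ strongly as $S\to\infty$.

Let $P_S$ project onto $\bigcap_a\ker H_a^S$. Joint diagonalization gives $\|y-P_Sy\|\le\sum_a\chi_a\|H_a^Sy\|$ on $V_S$. By (12), $\xi^S:=P_S\Pi_S\xi$ tends to $\xi$, and

$$
P_S\Pi_S\nabla\varphi(\xi^S)=P_S\Big(\Pi_S\nabla\varphi(\xi^S)-\sum_aH_a^S\Pi_S\zeta_a\Big)\longrightarrow0 .
$$

By strong convexity, the minimizer $\xi_*^S$ of $\varphi$ on $\bigcap_a\ker H_a^S$ also tends to $\xi$.

**Step 3: propagation.** Apply Lemma 6 to this finite-dimensional problem, with $S$ larger than $T+k_0$ plus the largest latency. Truncation then has no effect on $V_{T+k_0}$. Induction on $k$, using Definition 1 and the support properties, gives

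$$
\mathcal M_k\subset\iota V_{k+k_0}\qquad(0\le k\le T).
$$

As $S\to\infty$,

$$
\operatorname{dist}(\xi_*^S,V_{T+k_0})\to\operatorname{dist}(\xi,V_{T+k_0})\ge e^{-\omega^\star(T+k_0+1)}.
$$

Meanwhile $\Delta$ tends to $\|\xi\|+\frac1\mu\sum_j\|\nabla\varphi_j(\xi)\|$, a positive number independent of $T$. Taking $S$ large proves part 2. ∎

*Remark 1.* The exponent $\omega^\star$ remains optimal for positive real latencies when calls may start at any time. Round the latencies to a fine grid, upward for part 1 and downward for part 2. The root of (11) depends continuously on them.

## 4 Application of the Framework

### 4.1 How Latencies Combine

Define the effective network latency $D$ and a function $\Phi$ by

$$
D^2=\sum_{a=1}^m\hat\chi_a\tau_{g,a}^2,\qquad
\Phi(\tau,D)=\begin{cases}\tau^2+D^2/3,&D\le3\tau,\\ (\tau+D)^2/4,&D\ge3\tau.\end{cases}
$$

**Corollary 1.** Let $\mu\to0$ with the $M_j$, the network parameters and the latencies fixed. If all local loops are gradient loops, then

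$$
\frac1{\omega^\star}\sim\Big(\frac1\mu\sum_{j=1}^nM_j\,\Phi(\tau_{\ell,j},D)\Big)^{1/2}. \tag{13}
$$

For a solver loop, replace $\Phi(\tau_{\ell,j},D)$ by $(\tau_{\ell,j}+D)^2/4$.

*Proof.* By (11), $\omega^\star\to0$. For small $\omega$, (3) gives $\delta\sim D\omega$. The two branches of (10) are asymptotic to $\omega^2(\tau^2+D^2/3)$ and $\omega^2(\tau+D)^2/4$. A gradient loop is eventually saturated if $D<3\tau$ and unsaturated if $D>3\tau$. At $D=3\tau$ the two expressions agree. ∎

For $n=m=K=1$, this is the formula in the abstract, which is the sharp form of the bound of [2] for linear-span algorithms.

In general, $\frac14(\tau^2+D^2)\le\Phi(\tau,D)\le\tau^2+D^2$. So the time constant (13) is within a factor two of

$$
\Big(\frac1\mu\sum_jM_j\tau_{\ell,j}^2+\frac1\mu\Big(\sum_jM_j\Big)\sum_a\hat\chi_a\tau_{g,a}^2\Big)^{1/2},
$$

however many loops there are. A slow component matters only through its product $M_j\tau_{\ell,j}^2$. Likewise, $m$ averaging stages of latency $\tau$ have effective latency $\sqrt m\,\tau$, although completing them in sequence takes $m\tau$.

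### 4.2 Sampled Decentralized and Federated Algorithms

Take $n=m=1$ and consider the sampling patterns of [1]. Both loops sample periodically from time zero, with intervals $\tau_\ell$ and $\tau_g$. Each sample triggers one gradient step or one gossip step. We use the convention that the result arrives at that loop's next sampling instant, so successive calls to a loop never overlap. Take the longer interval as one tick.

**Corollary 2.** In the cases below, the optimal exponent per tick is the root of (11) with both latencies equal to one and the indicated loops.

| Case of [1] | Pattern | Loops in (11) | $\lim_{\kappa\to\infty}(\omega^\star\sqrt\kappa)^{-1}$ |
|---|---|---|---|
| I | unlimited local work between global samples | solver, $K=1$ | $(1+\sqrt\chi)/2$ |
| III | $\tau_g=\tau_\ell$ | gradient, $K=1$ | $\Phi(1,\sqrt\chi)^{1/2}$ |
| IV, with $\chi\ge9$ | $\tau_g=Q\tau_\ell$ | gradient, $K=1$ | $(1+\sqrt\chi)/2$ |
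| V | $\tau_\ell=K\tau_g$ | gradient, degree $K$ | $\Phi(1,\sqrt{\hat\chi})^{1/2}$ |

If $\chi\ge9$, then for every $\kappa>1$ and every $Q$, Cases I, III and IV have the same optimal contraction factor $(1-s)/(1+s)$ per round. Here $s$ is the smaller root of

$$
\sqrt\chi\,s^2-\sqrt\kappa\,(1+\sqrt\chi)\,s+1=0. \tag{14}
$$

*Proof.* During a tick, the faster loop receives nothing new from the slower one. Cases I, III and V are therefore the stated instances of A3, and Case IV lies between Cases III and I.

If $\chi\ge9$, then $3s\le\theta=\sqrt\chi\,s<1$, so

$$
\tanh\frac{\sigma+\delta}2=\frac{s+\theta}{1+s\theta}\ge\frac{4s}{(1+s)^2}=1-e^{-2\sigma}.
$$

Thus the gradient loop is unsaturated, and Cases I and III have the same equation (11). That equation reads $\tanh\frac{\sigma+\delta}2=\kappa^{-1/2}$, which is (14). Only the smaller root has $\theta<1$. ∎

So in this sampled model, on networks with $\chi\ge9$, extra local steps cannot improve the optimal exponent per round.

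The table also gives the cost of sampling both loops simultaneously. Even when $W=R$, the best time constant in Case III is asymptotically $\sqrt{4\kappa/3}$, compared with $\sqrt\kappa$ for a single agent. Tian et al. [11] found that DIGing cannot match gradient descent even on a complete graph. Here the analogous gap holds for the whole algorithm class.

### 4.3 Algorithm Design

An optimal design takes three steps:

1. Solve (11) by bisection and choose $\omega$ just below $\omega^\star$.
2. Attach the filter (4)–(5) to each global loop, and the controller (6)–(7) with parameter $Z_j$ to each local loop.
3. Connect them by (2).

The global controller depends on the functions only through $\omega$. Each local controller depends on the rest of the system only through $\omega$ and $\delta$. An agent stores $O(\tau)$ vectors for a loop of latency $\tau$.

Two limits check the formula for $n=m=K=1$. As $\tau_g\to0$, (11) gives $e^{-\omega^\star\tau_\ell}\to1-1/\sqrt\kappa$, the single-agent optimum [7, 9]. As $\tau_\ell\to0$, it gives $\tanh(\omega^\star\tau_g/2)\to1/\sqrt{\kappa\chi}$, the Chebyshev rate for a dual problem of condition number $\kappa\chi$.

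## 5 Conclusion

We have determined the optimal wall-clock exponent of multi-rate distributed optimization for smooth strongly convex problems, and shown that loop-by-loop design attains it. The lower bound is a worst case over networks of arbitrary size and concerns the algorithms of Definition 1. It does not exclude faster methods that route messages over a particular known graph. The exact rate remains open here for the nonconvex objectives of [1], and for Case IV with $1<Q<\infty$ and $\chi<9$.

## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 1

Consider one filter. For a constant input $\mathbf w^\star$, equations (4)–(5) have the constant solution

$$
\mathbf z^\star=R_a\mathbf w^\star,\qquad \mathbf v^\star=-\tfrac{q+1}2(I-R_a)\mathbf w^\star,
$$

with output $R_a\mathbf w^\star$. Let $z_k=e^{\omega k}(\mathbf z_k-\mathbf z^\star)$, and define $v_k,P_k,U_k,w_k,w_k'$ in the same way. All $v_k$ lie in $\operatorname{ran}\hat\Lambda$. We suppress $k$ and write subscripts $\pm$ for $k\pm\tau$. For $k\ge0$,

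$$
(1+r)P=(qz-v)+(qz_--v_-),\qquad (1-r)U=(v-z)-(v_--z_-),
$$

$$
r(v_++v_-)-(1+r^2)v=-(1+r)^2\hat\Lambda z .
$$

Put $\bar v=(v+v_+)/2$ and $\tilde v=(v-v_+)/2$. The last equation becomes

$$
2\hat\Lambda z=(\tilde v-\tilde v_-)+s^2(\bar v+\bar v_-).
$$

Also $v_+-v_-=2(\bar v-\bar v_-)=-2(\tilde v+\tilde v_-)$. Pairing these relations through the pseudoinverse $\hat\Lambda^\dagger$ gives

$$
\langle z,v_+-v_-\rangle=F_--F,\qquad F:=\langle\tilde v,\hat\Lambda^\dagger\tilde v\rangle-s^2\langle\bar v,\hat\Lambda^\dagger\bar v\rangle .
$$

Define the energy

$$
\mathcal E=\langle qz-v,z-v\rangle+(q-1)\big(\langle z,v_+\rangle+F\big).
$$

Expanding the product $\langle P,U\rangle$, we obtain

$$
\begin{aligned}
(1-r^2)\langle P,U\rangle
&=\langle qz-v,v-z\rangle-\langle qz_--v_-,v_--z_-\rangle+(q-1)\big(\langle z_-,v\rangle-\langle z,v_-\rangle\big)\\
&=\mathcal E_--\mathcal E .
\end{aligned} \tag{15}
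$$

Now substitute $v=\bar v+\tilde v$ and $v_+=\bar v-\tilde v$ into $\mathcal E$, and use $qs^2=1/\hat\chi$. Completing the square gives

$$
\mathcal E=q\Big\|z-\tilde v-\frac{\bar v}q\Big\|^2+\frac{q-1}q\big\langle\bar v,(I-\hat\chi^{-1}\hat\Lambda^\dagger)\bar v\big\rangle+(q-1)\big\langle\tilde v,(\hat\Lambda^\dagger-I)\tilde v\big\rangle .
$$

This is nonnegative, because $q>1$ and $I\preceq\hat\Lambda^\dagger\preceq\hat\chi I$ on $\operatorname{ran}\hat\Lambda$. For $-\tau\le k<0$, the initialization gives $\mathcal E_k\le C\|\mathbf w^\star\|^2$. Summing (15) therefore yields

$$
\sum_{k=0}^T\langle P_k,U_k\rangle\le C\|\mathbf w^\star\|^2 .
$$

By (5), $4\langle P,U\rangle=(q-1)^2\|w'\|^2-(q+1)^2\|w\|^2$. So the filter satisfies the inequality in P1, with $R_a$ in place of $R$ and with gain

$$
\gamma_a=\frac{q+1}{q-1}=\frac{1+\theta_a^2}{1-\theta_a^2}.
$$

The coefficient of $\mathbf z_k$ is positive in $\mathbf P_k$ and negative in $\mathbf U_k$. Hence (5) determines $\mathbf z_k$, and the feedthrough has modulus at most $\gamma_a$.

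Finally, apply the bound to filter $a$ with the constant $R_{a-1}\cdots R_1\mathbf w^\star$, and compose the bounds. The gains multiply, and $R_m\cdots R_1=R$. ∎

### A.2 Proof of Lemma 2

The controller has a constant solution with $\mathbf x=\mathbf y=\mathbf x^\star$ and $\mathbf g=\mathbf g^{j\star}$. In this proof, light letters denote unscaled deviations from that solution. The function

$$
F(y)=f^j(\mathbf x^\star+y)-f^j(\mathbf x^\star)-\langle\mathbf g^{j\star},y\rangle-\tfrac{\mu_j}2\|y\|^2
$$

is convex and $M_j$-smooth, with $u_k=\nabla F(y_k)$ and $p_k+u_k=M_jy_k$. Such a function satisfies [23, Theorem 2.1.5]

$$
F(y')\ge F(y)+\langle\nabla F(y),y'-y\rangle+\tfrac1{2M_j}\|\nabla F(y')-\nabla F(y)\|^2 .
$$

Put $\mathcal E_k=M_jF(y_k)-\frac12\|u_k\|^2$. Apply this inequality to $y_k$ and $0$ in both orders, and then with $(y,y')=(y_k,y_{k-\tau})$. This gives

$$
0\le\mathcal E_k\le\langle p_k,u_k\rangle,\qquad \mathcal E_k-\mathcal E_{k-\tau}\le\langle p_k-p_{k-\tau},u_k\rangle .
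$$

For a solver loop, $\|A_k\|^2-\|B_k\|^2=4Z\langle p_k,u_k\rangle\ge0$.

For a gradient loop, (7) gives $A_k-Zu_k=p_k+(Z-1)(p_k-p_{k-\tau})$. Admissibility means $0\le Z-1\le Zr^2$, so

$$
\|A_k\|^2-\|B_k\|^2=4Z\langle A_k-Zu_k,u_k\rangle\ge4Z\big(Z\mathcal E_k-(Z-1)\mathcal E_{k-\tau}\big)\ge4Z^2(\mathcal E_k-r^2\mathcal E_{k-\tau}).
$$

With weights $e^{2\omega k}$, the right side telescopes. For $k<0$, both $\mathcal E_k$ and $\|B_k\|^2$ are at most $C\Delta^2$. Shifting the index of $B$, we obtain for both types of loop

$$
\sum_{k=0}^Te^{2\omega k}\big(\|A_k\|^2-r^2\|B_{k-\tau}\|^2\big)\ge-C\Delta^2 . \tag{16}
$$

By (6), $B_{k-\tau}=(L_jx_k-g_k)-Z(g_k-\mu_jx_k)$. Hence

$$
A_k+rB_{k-\tau}=(1+r)(1-sZ)(L_j'x_k-g_k),\qquad A_k-rB_{k-\tau}=(1+r)(Z-s)(g_k-\mu_j'x_k).
$$

So the bracket in (16) is a fixed positive multiple of

$$
\langle L_j'x_k-g_k,\;g_k-\mu_j'x_k\rangle=h_j^2\|x_k\|^2-\|g_k-c_jx_k\|^2 .
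$$

This proves the inequality in P2. The feedthrough $(L_j+Z\mu_j)/(1+Z)$ lies in $[\mu_j,L_j]\subset[\mu_j',L_j']$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3

The bracket in (9) is strictly convex in $Z\in(s,1/s)$. With $\theta=\tanh(\delta/2)$, its derivative vanishes when $1-sZ=\theta(Z-s)$, that is, at

$$
Z=\frac{1+\theta s}{\theta+s}=\coth\frac{\sigma+\delta}2\in(1,1/s).
$$

Its value there is

$$
\frac{(\theta+s)^2}{(1-\theta^2)(1-s^2)}=\sinh^2\frac{\sigma+\delta}2 .
$$

This point is inadmissible exactly when the loop is saturated. The minimizer is then $Z=1/(1-r^2)$, for which $s/Z=(1-r)^2$ and $sZ=(1+r)^{-2}$. Substitution gives the first branch of (10).

Increasing $\sigma$ increases the bracket and shrinks the admissible set. Increasing $\gamma=\cosh\delta$ by $\varepsilon$ increases the bracket by at least $\varepsilon/2$. Hence the left side of (11) increases between $\omega_1<\omega_2$ by at least

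$$
\tfrac12\big(\gamma(\omega_2)-\gamma(\omega_1)\big)\sum_jM_j .
$$

The left side is continuous and tends to $0$ as $\omega\to0$. It tends to infinity as $\omega\to\bar\omega$, because $\gamma$ does. This gives the unique root and, by (9), the stated margin. ∎

### B.2 Proof of Lemma 4

**Step 1: one loop.** Drop the index $a$ except on $\theta_a$ and $\gamma_a$, and put $t=\chi^{-1/2}$ and $\hat t=\hat\chi^{-1/2}$. For a scalar sequence $\phi\in\ell^2(\mathbb Z)$, define

$$
(B\phi)_l=\tfrac12\big(t(\phi_{l-1}+\phi_l),\ \phi_{l-1}-\phi_l\big)\in\mathbb R^2 .
$$

Let $\tilde B\phi$ be the same sequence with the two entries exchanged. The parallelogram law gives $t^2\|\phi\|^2\le\|B\phi\|^2\le\|\phi\|^2$. So $H=BB^*$ has the required spectrum, and $\operatorname{ran}H=\operatorname{ran}B$. Moreover,

$$
\langle(\tilde B\psi)_l,(B\phi)_l\rangle=\tfrac t2(\psi_{l-1}\phi_{l-1}-\psi_l\phi_l). \tag{17}
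$$

This telescopes, so $H\tilde B=0$.

Group the sites $kK+1,\dots,(k+1)K$ into layer $k$. Since $H$ couples only adjacent sites, its powers up to $K$ move supports by at most one layer.

Consider a sequence with $\phi_0=1$ and $\phi_{l+K}=r\phi_l$. The local formulas for $\tilde B$ and $B$ map it to sequences with layers $r^k\bar x$ and $r^k\bar y$, for some $\bar x,\bar y\in\mathbb R^{2K}$. By (17), $\langle\bar x,\bar y\rangle=\frac t2(1-r^2)$. We claim that $\phi_1,\dots,\phi_{K-1}$ can be chosen so that

$$
\|\bar x\|^2=\|\bar y\|^2=\tfrac t4\big(\hat t(1+r)^2+(1-r)^2/\hat t\big). \tag{18}
$$

For $K=1$ this is immediate. For $K>1$, let $\tanh(\eta/2)=t$, so that $\tanh(K\eta/2)=\hat t$. For $0\le l\le K$, take

$$
\phi_l=\cosh l\eta+\beta\sinh l\eta,\qquad \phi_l'=\sinh l\eta+\beta\cosh l\eta,
$$

with $\beta$ chosen so that $\phi_K=r$. The addition formulas give

$$
\phi_l-\phi_{l-1}=t(\phi_l'+\phi_{l-1}'),\qquad \phi_l'-\phi_{l-1}'=t(\phi_l+\phi_{l-1}).
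$$

The same relations hold between the indices $0$ and $K$, with $\hat t$ in place of $t$. It follows that $\|(B\phi)_l\|^2=\frac t2(\phi_l\phi_l'-\phi_{l-1}\phi_{l-1}')$. The sum over $1\le l\le K$ equals

$$
\tfrac t4\big((\phi_K+\phi_0)(\phi_K'-\phi_0')+(\phi_K-\phi_0)(\phi_K'+\phi_0')\big),
$$

which is (18).

Rescale $\phi$ so that $\bar x$ and $\bar y$ are unit vectors. Since $\theta_a=s/\hat t$,

$$
\langle\bar x,\bar y\rangle=\frac{2\theta_a}{1+\theta_a^2}=\sqrt{1-\gamma_a^{-2}} .
$$

Finally, use one copy of this construction on each residue class of layers modulo $\tau$. Powers of $H$ up to $K$ now move supports by at most $\tau$ layers. Layer $k$ of the output of $B$ or $\tilde B$ depends only on input layers $k$ and $k-\tau$. With $\bar\phi=(\phi_1,\dots,\phi_K)$, the input $e^{-\omega k}\bar\phi$ produces $e^{-\omega k}\bar y$ under $B$ and $e^{-\omega k}\bar x$ under $\tilde B$.

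**Step 2: several loops.** Let $E=\bigotimes_a\mathbb R^{2K_a}$, and let the operators of loop $a$ act on the layer index and the $a$-th factor. Operators of different loops commute, because they are Laurent polynomials in the same shift with coefficients on different factors. This gives property 1.

Take the sequence with layers $e^{-\omega k}\bigotimes_a\bar\phi_a$ for $k\ge-\sum_a\tau_{g,a}$ and zero otherwise. Apply all the $\tilde B_a$ to it, and call the result $\xi$. Then $H_a\xi=0$ for all $a$. Only finitely many negative layers of $\xi$ are nonzero, and $\xi_k=e^{-\omega k}X$ for $k\ge0$, where $X=\bigotimes_a\bar x_a$.

Put $o_a=\bar x_a-\langle\bar x_a,\bar y_a\rangle\bar y_a$, so that $\|o_a\|^2=\langle o_a,\bar x_a\rangle=\gamma_a^{-2}$. Define

$$
Y=X-\bigotimes_ao_a=\sum_ao_1\otimes\cdots\otimes o_{a-1}\otimes(\bar x_a-o_a)\otimes\bar x_{a+1}\otimes\cdots\otimes\bar x_m .
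$$

The $a$-th summand has a multiple of $\bar y_a$ as its $a$-th factor. Its one-sided geometric sequence therefore agrees, outside finitely many layers, with an element of $\operatorname{ran}B_a=\operatorname{ran}H_a$. Hence $[Y]\simeq\sum_aH_a\zeta_a$.

We have $\|X\|=1$ and $\|Y\|^2=\langle X,Y\rangle=1-\gamma^{-2}$. So the angle between $X$ and $Y$ has cosine $\tanh\delta=2\theta/(1+\theta^2)$. Their span therefore has an orthonormal basis in which $X$ and $Y$ are positive multiples of $\theta e_1+e_2$ and $e_1+\theta e_2$. Rescaling $\xi$ and the $\zeta_a$ gives properties 2 and 3. ∎

### B.3 Proof of Lemma 5

Write $Z=Z_j$, $\tau=\tau_{\ell,j}$ and $\rho=e^{-\omega}$, and use coordinates in the basis $(e_1,e_2)$. Put

$$
\alpha_1=\frac{M_j\theta}{1-sZ},\qquad \alpha_2=\frac{M_j}{Z-s},\qquad u=(\alpha_1,-s\alpha_2),\qquad p=Z(-s\alpha_1,\alpha_2).
$$

Then $p+u=M_j(\theta,1)$. By (8), $\mu_j(\theta,1)+u=(L_j'\theta,\mu_j')$. The required gradient identity is therefore

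$$
\nabla\varphi_j(\xi)\simeq\mu_j\xi+[u].
$$

Since $Z\le(1+\theta s)/(\theta+s)$, we have $0<\alpha_1\le\alpha_2$, with equality for an unsaturated loop.

**Unsaturated loops, including all solver loops.** For $k\ge0$, let $\psi_k$ have $\frac12(1,1)$ in layer $k$, $\frac12(1,-1)$ in layer $k+\tau$, and zero elsewhere. These vectors are orthonormal. Let $\Pi$ project onto their closed span, and set

$$
\varphi_j(y)=\tfrac{\mu_j}2\|y\|^2+\tfrac{M_j}2\|\Pi y\|^2 .
$$

Since $p$ is a multiple of $(-s,1)$, the product $\langle[p],\psi_k\rangle$ is a multiple of $(1-s)-r(1+s)=0$. Thus $\Pi[p]=0$.

For $k\ge\tau$, layer $k$ of $\sum_{l\ge0}\rho^l\psi_l$ is $\rho^k\frac{1+r}{2r}(1,-s)$, a fixed multiple of $\rho^ku$. Thus $\Pi[u]\simeq[u]$.

Since $\Pi$ ignores negative layers, $M_j\Pi\xi=\Pi([p]+[u])\simeq[u]$, as required. The subspace $V_k+\Pi V_k$ lies in $V_{k+\tau}$ and is mapped into itself by $\nabla\varphi_j$.

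**Saturated loops.** Here $Z=(1+s)^2/(4s)$. Split $u=v+v'$, where

$$
v=\tfrac{1+s}2(\alpha_1,-\alpha_2),\qquad v'=\tfrac{1-s}2(\alpha_1,\alpha_2).
$$

Using $r=(1-s)/(1+s)$, direct computation gives

$$
\langle p,v'\rangle+r^2\langle p,v\rangle=-\langle v,v'\rangle=\tfrac{1-s^2}4(\alpha_2^2-\alpha_1^2)=:\Gamma\ge0 . \tag{19}
$$

For $\beta=(\beta_k)_{k\ge0}$ with entries in $[0,1]$, let $z(\beta)$ have layers $\rho^k(\beta_kv+\beta_{k+\tau}v')$ for $k\ge0$, and zero for $k<0$. These sequences form a compact convex set $\mathcal K\subset\mathcal H$. Taking $\beta\equiv1$ shows that $[u]\in\mathcal K$. Define

$$
\varphi_j(y)=\tfrac{\mu_j}2\|y\|^2+\frac1{M_j}\max_{z\in\mathcal K}\Big\{\langle z,M_jy-[p]\rangle-\tfrac12\|z\|^2\Big\}.
$$

The second term is convex, and

$$
\nabla\varphi_j(y)=\mu_jy+\operatorname{proj}_{\mathcal K}(M_jy-[p]).
$$

Projections are nonexpansive, so $\varphi_j$ has the required curvature bounds. On nonnegative layers, $M_j\xi-[p]$ equals $[u]$. Hence $\nabla\varphi_j(\xi)=\mu_j\xi+[u]$.

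It remains to check the support property. Let $y\in V_k$, and write $\operatorname{proj}_{\mathcal K}(M_jy-[p])=z(\beta)$. Obtain $\beta^0$ from $\beta$ by setting all entries with index above $k+\tau$ to zero. This leaves the layers of $z(\beta)$ up to $k$ unchanged. The other layers contribute

$$
\sum_{l>k}\rho^{2l}\|p+\beta_lv+\beta_{l+\tau}v'\|^2
$$

to the squared distance. This expression is convex in $\beta$. By (19), for $l>k$ its partial derivative with respect to $\beta_{l+\tau}$ at $\beta^0$ is

$$
2\rho^{2l}\big(\langle p+\beta_l^0v,v'\rangle+r^2\langle p,v\rangle\big)=2\rho^{2l}(1-\beta_l^0)\Gamma\ge0 .
$$

Since $\beta\ge\beta^0$ entrywise, $z(\beta^0)$ is at least as close as $z(\beta)$. By uniqueness of the projection, $z(\beta)=z(\beta^0)\in V_{k+\tau}$. ∎

### B.4 Proof of Lemma 6

Choose orthonormal coordinates in which $H_a=\operatorname{diag}(\lambda_{a,1},\dots,\lambda_{a,d})$ for all $a$. Let $\mathcal I=\{(a,\nu):\lambda_{a,\nu}\ne0\}$. The agents are the sign vectors $\varepsilon\in\{\pm1\}^{\mathcal I}$.

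Let $O_\varepsilon$ be the diagonal matrix whose $\nu$-th entry is $\prod_{a:(a,\nu)\in\mathcal I}\varepsilon_{a,\nu}$, and set

$$
f_{\varepsilon j}(x)=\varphi_j(O_\varepsilon x),\qquad \iota y=(O_\varepsilon y)_\varepsilon .
$$

Then A2 holds, $\iota$ is an isometry, and $\nabla f^j(\iota y)=\iota\nabla\varphi_j(y)$.

Let $W_a$ be the transition matrix that flips each sign $\varepsilon_{a,\nu}$ independently with probability $\lambda_{a,\nu}/2$, and leaves the signs of other loops unchanged. It is symmetric and doubly stochastic.

Its eigenvectors are the products of signs. The eigenvalue of such a product is $\prod(1-\lambda_{a,\nu})$, taken over its signs with first index $a$. This equals $1$ if there are no such signs, and lies in $[0,1-1/\chi_a]$ otherwise. Hence $\Lambda_a$ has the required spectrum, and $R_a$ averages over the signs with first index $a$. It follows that $R_m\cdots R_1=R$, so A1 holds.

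As a function of $\varepsilon$, the $\nu$-th coordinate of $\iota y$ is a multiple of an eigenvector of $W_a$ with eigenvalue $1-\lambda_{a,\nu}$. Thus $\Lambda_a\iota=\iota H_a$. Likewise $R\iota=\iota P$, where $P$ projects onto $\bigcap_a\ker H_a$.

Consequently $\iota\xi_*$ is a consensus vector, and

$$
R\sum_j\nabla f^j(\iota\xi_*)=\iota P\sum_j\nabla\varphi_j(\xi_*)=0 .
$$

So $\iota\xi_*$ solves (1). ∎

## References

[1] X. Zhang, M. Hong, N. Elia. Understanding a class of decentralized and federated optimization algorithms: A multi-rate feedback control perspective. arXiv:2204.12663.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[3] D. Kovalev, A. Salim, P. Richtárik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. NeurIPS, 2020.

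[4] A. Salim, L. Condat, D. Kovalev, P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. AISTATS, 2022.

[5] G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl., 2022.

[6] J. Zhang, P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387.

[7] B. Van Scoy, R. A. Freeman, K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett. 2(1), 2018.

[8] A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. arXiv:2101.09741.

[9] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740.

[10] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.

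[11] Q. Tian, L. Chai, J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.

[12] Z. Wang, Y. Wang. Local updates in distributed optimization: Provable acceleration and topology effects. arXiv:2601.03442.

[13] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26(1), 2016.

[14] A. Sundararajan, B. Van Scoy, L. Lessard. Analysis and design of first-order distributed optimization algorithms over time-varying graphs. IEEE Trans. Control Netw. Syst., 2020.

[15] S. Zhang, W. Wu, Z. Li, J. Chen, T. T. Georgiou. Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis. IEEE Trans. Automat. Control 69(12), 2024.

[16] I. K. Ozaslan, T. T. Georgiou, M. R. Jovanović. Automated algorithm design via Nevanlinna–Pick interpolation. arXiv:2509.21416.

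[17] B. Van Scoy, L. Lessard. A universal decomposition for distributed optimization algorithms. IEEE Control Syst. Lett., 2022.

[18] C. Scherer, C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. SIAM J. Control Optim. 59(6), 2021.

[19] J. Miller, C. Scherer, F. Jakob, A. Iannelli. Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795.

[20] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444.

[21] R. J. Anderson, M. W. Spong. Bilateral control of teleoperators with time delay. IEEE Trans. Automat. Control 34(5), 1989.

[22] T. Hatanaka, N. Chopra, T. Ishizaki, N. Li. Passivity-based distributed optimization with communication delays using PI consensus algorithm. IEEE Trans. Automat. Control, 2018.

[23] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
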